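# A SHORT ANALYSIS OF THE MINIMAL RESIDUAL METHOD FOR SEVERELY ILL POSED OPTIMALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimality system of a linear inverse problem with a boundedly invertible state operator and Tikhonov parameter $\alpha$. Assuming that the unregularized system is compact with exponentially decaying eigenvalues, Nielsen and Mardal proved that the regularized spectrum lies in three intervals, apart from $O(\ln(\alpha^{-1}))$ eigenvalues. They deduced that the minimal residual (MINRES) method reaches a fixed tolerance in $O([\ln(\alpha^{-1})]^2)$ iterations in exact arithmetic. We give a short, self-contained proof of both results. One block elimination writes the inverse of the optimality operator as a fixed operator plus a positive semidefinite operator of norm $O(\alpha^{-1})$, which locates the negative and the positive spectrum together. A dimension count bounds the number of isolated eigenvalues, and linear factors with a single Chebyshev polynomial give the iteration bound. Compactness is not needed, and exponential decay is required only of the small positive eigenvalues. The explicit iteration bound is no larger than the original one.

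**Key words.** PDE constrained optimization, saddle point operators, Schur complement, MINRES, inverse problems

**AMS subject classifications.** 49K20, 65F10, 65F15, 65J22

## 1. Introduction

An inverse problem can be solved by applying a Krylov subspace method to its Karush–Kuhn–Tucker (KKT) system. With Tikhonov regularization, the condition number of this system may grow like the reciprocal of the regularization parameter. Nielsen and Mardal [10] explained why the MINRES method [11] can nevertheless converge quickly. This paper gives a simpler proof of their result.

Let $H_1$, $H_2$, and $H_3$ be the spaces of controls, states, and observations. Given $d\in H_3$ and $\alpha>0$, the problem is

$$\min_{v\in H_1,\,u\in H_2}\left\{\frac12\|Tu-d\|^2+\frac\alpha2\|v\|^2\right\} \tag{1.1}$$

subject to

$$Au=-Bv. \tag{1.2}$$

Write $\mathcal A_\alpha$ for its KKT operator. We assume that $A$, $A^{-1}$, $B$, and $T$ are bounded, and that the small positive spectrum of $\mathcal A_0$ consists of exponentially decaying eigenvalues. We prove the following.

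(a) There are constants $a,b,c>0$ such that, for $0<\alpha\le1$,

$$\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[c\alpha,2\alpha]\cup\{\lambda_1,\dots,\lambda_{N(\alpha)}\}\cup[a,b],$$

with $N(\alpha)=O(\ln(\alpha^{-1}))$ as $\alpha\to0$. This contains the main theorem [10, Theorem 4.5].

(b) In exact arithmetic, MINRES reduces the residual by any fixed factor in $O([\ln(\alpha^{-1})]^2)$ iterations. Our explicit bound implies the one in [10, Theorem 6.1].

The original proof of (a) treats the two sides of the origin separately. The lower bound $c\alpha$ comes from Babuška–Brezzi theory. The bound $-a$ comes from a coercivity lemma and an elimination in the eigenvalue equations. The min-max principle then bounds $N(\alpha)$, with the details given in finite dimensions. Here one explicit formula for $\mathcal A_\alpha^{-1}$ replaces the first two arguments. A comparison of two spectral subspaces, valid in any dimension, replaces the third.

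The original proof of (b) squares all the eigenvalues and uses two Chebyshev polynomials. One belongs to the interval $[c^2\alpha^2,4\alpha^2]$ and must be estimated far outside it. Since the small eigenvalues are positive, they need not be squared, and a power of one linear factor can replace this polynomial.

The individual tools are known. The block inverse formula is classical and underlies null space methods; see [3]. Eigenvalue intervals for saddle point matrices go back to Rusten and Winther [12], and Gould and Simoncini [8] treat indefinite leading blocks. The closest argument to section 4.1 that we know is due to Bradley and Greif [4, Theorem 3], who bound the positive eigenvalues by discarding a semidefinite term from the inverse. They pivot on an augmented leading block, whose smallest eigenvalue must then be estimated. Pivoting on the state and adjoint variables avoids that estimate and also bounds the negative spectrum. The idea of comparing $\mathcal A_\alpha$ with $\mathcal A_0$ is taken from [10]. So is the use of a product polynomial, which goes back to Axelsson [1] and Axelsson and Lindskog [2].

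Elvetun and Nielsen obtained results of the same type for total variation regularization [5] and box constraints [6]. Under additional structural assumptions, preconditioners depending on $\alpha$ can give iteration counts that are bounded uniformly in $\alpha$ [9]. We do not consider those settings.

Sections 2 and 3 state the assumptions. Statement (a) is proved in section 4 and statement (b) in section 5. Appendix A, which neither proof uses, derives the decay assumption from decay of the singular values of the forward map.

## 2. Assumptions

The spaces $H_1,H_2,H_3$ are nonzero real Hilbert spaces of any dimension, and product spaces carry the usual inner product. We assume that

- ($\mathcal A1$) $A:H_2\to H_2$, $B:H_1\to H_2$, and $T:H_2\to H_3$ are bounded linear operators, and
- ($\mathcal A2$) $A$ has a bounded inverse.

These are the first four assumptions of [10]. The inf-sup condition stated there will not be used.

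Our only tool from operator theory is the spectral theorem. For a bounded self-adjoint operator $M$, let $V(M;s,t)$ be its spectral subspace for the open interval $(s,t)$. For a matrix, this is the span of the eigenvectors with eigenvalues in $(s,t)$. If $V(M;s,t)$ has finite dimension $m$, then $\operatorname{sp}(M)\cap(s,t)$ consists of $m$ eigenvalues, counted with multiplicity. For finite $s<t$,

$$\Big\|\Big(M-\frac{s+t}2I\Big)p\Big\|<\frac{t-s}2\|p\|\qquad\text{if }0\ne p\in V(M;s,t), \tag{2.1}$$

$$\Big\|\Big(M-\frac{s+t}2I\Big)p\Big\|\ge\frac{t-s}2\|p\|\qquad\text{if }p\perp V(M;s,t). \tag{2.2}$$

Both hold because $|\lambda-(s+t)/2|<(t-s)/2$ exactly when $s<\lambda<t$.

## 3. Optimality system and the decay assumption

With a Lagrange multiplier $w\in H_2$, the optimality system of (1.1)–(1.2) is

$$\mathcal A_\alpha p=f,\qquad
\mathcal A_\alpha=\begin{bmatrix}\alpha I&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix}, \tag{3.1}$$

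where $p=(v,u,w)$ and $f=(0,T^*d,0)$. The operator $\mathcal A_\alpha$ is bounded and self-adjoint on $H_1\times H_2\times H_2$. The particular form of $f$ plays no role below.

Severe ill-posedness enters through the following assumption.

- ($\mathcal A3$) There are $a_0\in(0,\infty]$ and $\tilde c,\tilde C>0$ such that the spectrum of $\mathcal A_0$ in $(0,a_0)$ consists of eigenvalues which, repeated according to multiplicity, form a finite or infinite list $\mu_1,\mu_2,\dots$ with $\mu_i\le\tilde c\,e^{-\tilde Ci}$.

Since $\mu_i>\alpha$ forces $i<(\ln\tilde c-\ln\alpha)/\tilde C$, it follows that

$$\dim V(\mathcal A_0;\alpha,a_0)\le\max\left\{0,\frac{\ln\tilde c-\ln\alpha}{\tilde C}\right\}\qquad\text{for }0<\alpha<a_0. \tag{3.2}$$

*Remark.* In [10], $\mathcal A_0$ is assumed compact, with $|\lambda_i(\mathcal A_0)|\le\tilde c\,e^{-\tilde Ci}$ for all its eigenvalues. Passing to the subsequence of positive eigenvalues gives $\mathcal A3$ with $a_0=\infty$ and the same $\tilde c,\tilde C$. Our assumption is strictly weaker. If $\mathcal A_0$ is compact, then so is its invertible block $A$, and hence $\dim H_2<\infty$. Assumption $\mathcal A3$ allows infinite-dimensional state spaces; see Appendix A.

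## 4. Eigenvalues

We first show that $\mathcal A_\alpha$ has no spectrum in an interval $(-a,c\alpha)$. We then count its eigenvalues in $(2\alpha,a)$.

### 4.1. The gap at the origin

Group the state and the multiplier together:

$$\mathcal A_\alpha=\begin{bmatrix}\alpha I&G^*\\G&D\end{bmatrix},\qquad
G=\begin{bmatrix}0\\B\end{bmatrix},\qquad
D=\begin{bmatrix}T^*T&A^*\\A&0\end{bmatrix}.$$

By $\mathcal A2$, the block $D$ has the bounded inverse

$$D^{-1}=\begin{bmatrix}0&A^{-1}\\(A^{-1})^*&-(TA^{-1})^*TA^{-1}\end{bmatrix}.$$

In terms of the forward map $F=-TA^{-1}B$, its Schur complement is therefore

$$S_\alpha=\alpha I-G^*D^{-1}G=\alpha I+F^*F\ge\alpha I.$$

Define

$$E=\begin{bmatrix}0&0\\0&D^{-1}\end{bmatrix},\qquad Z=\begin{bmatrix}I\\-D^{-1}G\end{bmatrix},$$

and

$$a=\min\left\{a_0,\frac1{\|E\|}\right\},\qquad b=\|\mathcal A_0\|+1,\qquad c=\frac1{\|E\|+\|Z\|^2}. \tag{4.1}$$

None of these depends on $\alpha$. We have $c<1$ because $\|Z\|\ge1$, and $a<b$ because $1/\|D^{-1}\|\le\|D\|\le\|\mathcal A_0\|$.

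**Lemma 4.1.** *For $\alpha\in(0,1]$, we have $\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[c\alpha,b]$.*

*Proof.* Block multiplication gives

$$\mathcal A_\alpha Z=\begin{bmatrix}S_\alpha\\0\end{bmatrix},\qquad
\mathcal A_\alpha E=\begin{bmatrix}0&G^*D^{-1}\\0&I\end{bmatrix}=I-\begin{bmatrix}Z^*\\0\end{bmatrix}. \tag{4.2}$$

Hence $\mathcal A_\alpha(E+ZS_\alpha^{-1}Z^*)=I$. Both factors are self-adjoint, so

$$\mathcal A_\alpha^{-1}=E+ZS_\alpha^{-1}Z^*. \tag{4.3}$$

The last term is positive semidefinite and has norm at most $\|Z\|^2/\alpha$. As $\alpha\le1$, we obtain

$$-\frac1aI\le\mathcal A_\alpha^{-1}\le\frac1{c\alpha}I.$$

Every $\lambda\in\operatorname{sp}(\mathcal A_\alpha)$ thus satisfies $-1/a\le1/\lambda\le1/(c\alpha)$, that is, $\lambda\le-a$ or $\lambda\ge c\alpha$. Finally, $|\lambda|\le\|\mathcal A_0\|+\alpha\le b$. ∎

### 4.2. Isolated eigenvalues

The next lemma is a local form of Weyl's perturbation inequality, proved by the usual dimension argument.

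**Lemma 4.2.** *If $0<2\alpha<a$, then $\dim V(\mathcal A_\alpha;2\alpha,a)\le\dim V(\mathcal A_0;\alpha,a)$.*

*Proof.* The operators $\mathcal A_\alpha-\frac{a+2\alpha}2I$ and $\mathcal A_0-\frac{a+\alpha}2I$ differ by $\frac\alpha2\operatorname{diag}(I,-I,-I)$, which has norm $\alpha/2$. For nonzero $p\in V(\mathcal A_\alpha;2\alpha,a)$, inequality (2.1) therefore gives

$$\Big\|\Big(\mathcal A_0-\frac{a+\alpha}2I\Big)p\Big\|<\Big(\frac{a-2\alpha}2+\frac\alpha2\Big)\|p\|=\frac{a-\alpha}2\|p\|.$$

By (2.2), $p$ is not orthogonal to $V(\mathcal A_0;\alpha,a)$. The orthogonal projection onto that subspace is thus injective on $V(\mathcal A_\alpha;2\alpha,a)$. ∎

### 4.3. Spectrum

The two lemmas give the theorem of Nielsen and Mardal.

**Theorem 4.3.** *Assume $\mathcal A1$–$\mathcal A3$, and define $a,b,c$ by (4.1). For every $\alpha\in(0,1]$,*

$$\operatorname{sp}(\mathcal A_\alpha)\subset[-b,-a]\cup[c\alpha,2\alpha]\cup\{\lambda_1,\dots,\lambda_{N(\alpha)}\}\cup[a,b], \tag{4.4}$$

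*where the $\lambda_i$ are eigenvalues, $2\alpha<\lambda_i<a$, and*

$$N(\alpha)\le\max\left\{0,\frac{\ln\tilde c-\ln\alpha}{\tilde C}\right\}. \tag{4.5}$$

*Proof.* By Lemma 4.1, any spectrum outside the three intervals lies in $(2\alpha,a)$. If $2\alpha\ge a$, take $N(\alpha)=0$. Otherwise apply Lemma 4.2 and then (3.2), using $a\le a_0$. ∎

*Remark.* The bound on $N(\alpha)$ is written in [10] as $\lceil(\ln\tilde c-\ln\alpha)/\tilde C\rceil$. Whenever this integer is nonnegative, (4.5) implies that bound. In the remaining case there are no isolated eigenvalues.

*Remark.* Neither lemma uses the rate of decay. If $\mathcal A3$ holds with $\mu_i\le\tilde c\,i^{-s}$, $s>0$, in place of the exponential bound, the same proof gives (4.4) with $N(\alpha)\le(\tilde c/\alpha)^{1/s}$. This is the mildly ill posed variant noted in [10, section 5].

## 5. Convergence analysis

We state the iteration bound, compare it with the original one, and then prove it.

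Given an initial guess $p_0$, write $r_k=f-\mathcal A_\alpha p_k$. The $k$th MINRES iterate $p_k$ minimizes the residual norm over

$$p_0+\operatorname{span}\{r_0,\mathcal A_\alpha r_0,\dots,\mathcal A_\alpha^{k-1}r_0\}.$$

As in [10], arithmetic is exact. See [7] for the limitations of product polynomial bounds in finite precision.

**Theorem 5.1.** *Assume $\mathcal A1$–$\mathcal A3$, and let $a,b,c$, and $N=N(\alpha)$ be as in Theorem 4.3. Let $0<\alpha\le\min\{1,a/2\}$ and $0<\epsilon<1$, and put*

$$n=\left\lceil\frac1c\ln\frac1\epsilon\right\rceil,\qquad
L=n\ln\frac{2b}{(2-c)\alpha}+N\ln\frac b{2\alpha}+\ln2.$$

*Then $\|r_k\|\le\epsilon\|r_0\|$ whenever*

$$k\ge\frac baL+2n+2N+1. \tag{5.1}$$

*In particular, for fixed $\epsilon$, $O([\ln(\alpha^{-1})]^2)$ iterations suffice as $\alpha\to0$.*

Theorem 6.1 of [10] gives the same residual reduction for

$$k\ge\frac ba\left[n'\ln\frac{4b^2}{(4-c^2)\alpha^2}+N\ln\frac{b^2}{4\alpha^2}+\ln2\right]+2n'+2N+2, \tag{5.2}$$

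where $n'=\lceil c^{-1}\ln(2/\epsilon)\rceil\ge n$. Now

$$\frac{4b^2}{(4-c^2)\alpha^2}=\frac{2b}{(2-c)\alpha}\cdot\frac{2b}{(2+c)\alpha},\qquad
\frac{b^2}{4\alpha^2}=\frac b{2\alpha}\cdot\frac b{2\alpha},$$

and every factor on the right exceeds $1$. Thus (5.2) implies (5.1). The term responsible for the $[\ln(\alpha^{-1})]^2$ growth is halved in (5.1). Tolerances $\epsilon\ge1$ are trivial, since $\|r_k\|\le\|r_0\|$.

This comparison does not depend on the choice (4.1). The proof below applies to any constants with $0<c<2$ and $2\alpha\le a<b$ for which (4.4) holds with $2\alpha<\lambda_i<a$.

*Proof of Theorem 5.1.* If $\Psi$ is a polynomial of degree at most $k$ with $\Psi(0)=1$, then the minimizing property and the spectral theorem give

$$\|r_k\|\le\|\Psi(\mathcal A_\alpha)r_0\|\le\max_{x\in\operatorname{sp}(\mathcal A_\alpha)}|\Psi(x)|\,\|r_0\|. \tag{5.3}$$

We will twice use the inequality $\ln\frac{1+t}{1-t}\ge2t$ for $0\le t<1$. Let $\tau=(2+c)\alpha/2$ be the midpoint of $[c\alpha,2\alpha]$, and let $\theta=(2-c)/(2+c)$. Taking $t=c/2$ shows that $\theta^n\le e^{-cn}\le\epsilon$.

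Put $l=\lfloor(k-n-N)/2\rfloor$, and let $\mathcal T_l$ be the Chebyshev polynomial of degree $l$. We choose $\Psi=PQ$, where

$$P(x)=\Big(1-\frac x\tau\Big)^n\prod_{i=1}^N\Big(1-\frac x{\lambda_i}\Big),\qquad
Q(x)=\frac{\mathcal T_l(y(x))}{\mathcal T_l(y(0))},\qquad
y(x)=\frac{b^2+a^2-2x^2}{b^2-a^2}.$$

Then $\Psi(0)=1$, $\deg\Psi\le k$, and $\Psi(\lambda_i)=0$ for all $i$. By (4.4) and (5.3), it remains to show that $|\Psi|\le\theta^n$ on the three intervals.

- *The case $c\alpha\le x\le2\alpha$.* Here $|1-x/\tau|\le\theta$ and $0<1-x/\lambda_i<1$. Also $1\le y(x)\le y(0)$, and $\mathcal T_l$ is positive and nondecreasing on $[1,\infty)$, so $|Q(x)|\le1$. Hence $|\Psi(x)|\le\theta^n$.

- *The case $a\le|x|\le b$.* Every zero $z$ of $P$ lies in $(0,a]$, so $|1-x/z|\le(a+b)/z\le(b/z)e^{a/b}$. Since $\lambda_i>2\alpha$ and $\theta\tau=(2-c)\alpha/2$,

  $$|P(x)|\le\Big(\frac b\tau\Big)^n\Big(\frac b{2\alpha}\Big)^Ne^{(n+N)a/b}=\frac{\theta^n}2\,e^{L+(n+N)a/b}.$$

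  Next, $|y(x)|\le1$, and $y(0)=\cosh s$ with $s=\ln\frac{b+a}{b-a}\ge2a/b$. By (5.1), $2l\ge k-n-N-1\ge(b/a)L+n+N$. Since $|\mathcal T_l|\le1$ on $[-1,1]$ and $\mathcal T_l(\cosh s)=\cosh(ls)$,

  $$|Q(x)|\le\frac1{\cosh(ls)}\le2e^{-2la/b}\le2\,e^{-L-(n+N)a/b}.$$

  Multiplying the two estimates gives $|\Psi(x)|\le\theta^n$.

This proves the residual bound. The last assertion of the theorem follows from (4.5). ∎

## 6. Conclusion

When the state operator is boundedly invertible, the spectral gap of the optimality operator follows from the identity

$$\mathcal A_\alpha^{-1}=E+Z(\alpha I+F^*F)^{-1}Z^*.$$

The sign of the second term keeps the negative spectrum away from zero, and its size keeps the positive spectrum at or above $c\alpha$. Exponential decay is needed only to count the eigenvalues between $2\alpha$ and $a$. Under that assumption we recover both theorems of [10], including their explicit bounds, without requiring $\mathcal A_0$ to be compact or $\mathcal A_\alpha$ to have countable spectrum.

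## Appendix A. Singular values of the forward map

Severe ill-posedness is usually defined through the forward map $F=-TA^{-1}B$. That definition implies $\mathcal A3$.

**Proposition A.1.** *Assume $\mathcal A1$ and $\mathcal A2$. Suppose that $F$ is compact and that its singular values, in nonincreasing order, satisfy $\sigma_i\le c_0e^{-c_1i}$ with $c_0,c_1>0$. Then $\mathcal A3$ holds with $a_0=1/(2\|E\|)$, $\tilde c=2c_0^2$, and $\tilde C=2c_1$.*

*Proof.* The identities (4.2) also hold for $\alpha=0$. They give

$$\mathcal A_0-\mathcal A_0E\mathcal A_0=\begin{bmatrix}Z^*\mathcal A_0\\0\end{bmatrix}=\begin{bmatrix}F^*F&0\\0&0\end{bmatrix}.$$

Let $0<t<a_0$ and $0\ne p=(v,u,w)\in V(\mathcal A_0;t,a_0)$. Then $\|\mathcal A_0p\|^2\le a_0(\mathcal A_0p,p)$ and $(\mathcal A_0p,p)>t\|p\|^2$, so

$$\|Fv\|^2=(\mathcal A_0p,p)-(E\mathcal A_0p,\mathcal A_0p)\ge\frac12(\mathcal A_0p,p)>\frac t2\|v\|^2.$$

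Consequently $v$ has a nonzero projection onto the span of the right singular vectors with $2\sigma_i^2>t$. The linear map taking $p$ to this projection is injective, and hence

$$\dim V(\mathcal A_0;t,a_0)\le\#\{i:2\sigma_i^2>t\}<\infty.$$

As $t$ is arbitrary, the spectrum of $\mathcal A_0$ in $(0,a_0)$ can be listed as eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with multiplicity. Letting $t\uparrow\mu_i$ gives $\mu_i\le2\sigma_i^2\le2c_0^2e^{-2c_1i}$. ∎

For example, $H_1=H_2=H_3=\ell^2$, $A=B=I$, and $T=\operatorname{diag}(e^{-i})$ satisfy $\mathcal A1$–$\mathcal A3$, although $\mathcal A_0$ is not compact.
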